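# Within a Constant of Flooding: Rate-Constrained Version AoI in Erasure Networks with Packet Headers and No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flooding gives every node of a network the freshest possible information, but it requires every node to transmit in every slot. We ask how much Version Age of Information (VAoI) must be given up when each node may use only a fraction $\alpha$ of the slots and receives no acknowledgments. We consider arbitrary directed, interference-free networks of independent erasure links with success probabilities at least $\rho$. We construct a distributed policy whose average VAoI exceeds that of flooding, at every node, by at most $C(\rho)\,p_g\,\alpha^{-2}\log(2/\alpha)$, where $p_g$ is the version generation probability. The bound does not depend on the number of nodes, the number of hops, or the topology. The policy uses a common slot clock, each node's own age distribution under flooding, and control headers that are not charged to the budget. As $\alpha\to0$, a loss of order $p_g/\alpha$ is unavoidable in every network. The main tool is a bound on the waiting times along a fastest route that holds uniformly over all networks in this class.

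## I. Introduction

Status updates often reach their users through many unreliable relays, each with a limited energy supply. The Age of Information (AoI) [3] measures the freshness of these updates in units of time. The VAoI [4] counts how many source versions a node is behind.

Delfani and Pappas [1] determined the VAoI of a line network whose source has an update rate constraint and whose relays may transmit in every slot. Their formula shows that the constraint is paid for only once: its cost does not grow with the number of hops. In [2], they use acknowledgments to lower the relay rates, and observe that without feedback the relays must always transmit to preserve the VAoI exactly.

This leaves a basic question. If *every* node has a rate constraint and there is no feedback, is the constraint still paid for only once? The natural policies suggest that it is not. If each node of a line transmits with probability $\alpha$, the average VAoI is multiplied by $1/\alpha$, so the loss is linear in the number of hops $N$. Protecting all hops by a union bound takes order $\log N$ repetitions per update, so updates must become rarer as $N$ grows.

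General networks add a further difficulty. Flooding exploits whichever route happens to be fastest. To stay within a constant of it, a policy must keep pace with that route over arbitrarily many hops, although a relay does not know whether it lies on the route.

We show that the answer is nevertheless yes, for every topology. We assume independent erasures, success probabilities at least $\rho$, no interference, a common clock, and uncharged headers. Our contributions are as follows.

1. We prove that the AoI under flooding has a nondecreasing hazard rate, and that this hazard rate bounds how often fresh information arrives (Proposition 1).
2. We prove that, along a whole fastest route, the waits at nodes whose age varies on a time scale $\lambda$ are $O(\sqrt{\lambda\log\lambda})$ with high probability, however long the route is (Theorem 1).
3. We give a policy in which each node chooses its repetitions from its own hazard rate. It meets the rate constraint everywhere and loses at most $C(\rho)p_g\alpha^{-2}\log(2/\alpha)$ versions against flooding at every node (Theorem 2).

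Section II discusses earlier work, and Section III defines the model. Sections IV and V treat flooding and rate-constrained operation, respectively. Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

The closest works are [1] and [2], which treat lines with a rate-constrained source. The AoI distribution on an erasure line is derived in [7]. Age-optimal queueing disciplines for general topologies are identified in [5], without transmission budgets. Under the stationary randomized policies of [6], the age on a line is a sum of per-link terms, so a rate constraint is paid for at every hop. The feedback-free scheme in [10] attains the information velocity of an erasure line by repeating a packet indefinitely. Time–energy tradeoffs for broadcasting one message in radio networks with collisions are studied in [11], [12].

The connection between age and first-passage percolation is noted in [8]. Maranzatto and Michelen [9] made it an exact identity for Poisson networks, and we use its slotted counterpart. For general graphs, Aldous [13] relates the largest edge time on a fastest route to the concentration of the passage time, both measured relative to the mean. We need a finer estimate in which the mean does not appear.

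Several ingredients of our proofs are known. Modifying weights along a fastest route is a classical technique [14]. The correlation inequality in Appendix A, and its Markov chain proof, follow van den Berg, Häggström and Kahn [15]. Deriving discrete log-concavity from a lattice structure follows [18], [19], using the inequalities of [16], [17]. Lemma 3(a) is a square function estimate of the type studied in [20].

## III. System Model

*Network Setup:* The network is a finite directed graph with at least two nodes, all reachable from the source, node $0$. Time is slotted. Each link $e$ has channel variables $c_e(t)\sim\mathrm{Bernoulli}(\rho_e)$, independent across links and slots, where $\rho\le\rho_e\le1$ for a fixed $\rho\in(0,1)$.

If $u$ transmits in slot $t$, its packet is available at time $t+1$ at each out-neighbor $v$ with $c_{(u,v)}(t)=1$. Links do not interfere, and nodes can receive while transmitting. Each node stores only its most recent version.

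*Version Age of Information:* In each slot, the source generates a new version with probability $p_g$, independently of the past and of the channels. Let $V_S(t)$ and $V_v(t)$ be the version indices at the source and at node $v$, all equal at time $0$. We write

$$\Delta_v(t)=V_S(t)-V_v(t),\qquad \bar\Delta_v=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,\Delta_v(t).$$

*Update Policies:* Let $a_u(t)\in\{0,1\}$ indicate a transmission by $u$. For a given $\alpha\in(0,1]$, we impose the constraint of [1] at every node:

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,a_u(t)\le\alpha\qquad\text{for all }u.\tag{1}$$

A node acts on the slot number, the packets it has received, and tables computed offline from the network. A packet contains a version and a control header, and counts as one transmission whatever the header length. There are no acknowledgments. In an acyclic network, a node therefore never learns the outcome of any of its transmissions.

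*Flooding:* Under flooding, denoted by the superscript F, all nodes always transmit. For common channel and version realizations, every policy satisfies $\Delta_v(t)\ge\Delta^{\rm F}_v(t)$.

The *space-time graph* has vertices $(v,t)$, $t\in\mathbb Z$. It contains all arcs $(v,t)\to(v,t+1)$, and it contains $(u,t)\to(v,t+1)$ when $c_{(u,v)}(t)=1$. We also use $\to$ for reachability. The flooding delay from time $s$ is

$$Y_v^s=\min\{x:(0,s)\to(v,s+x)\}.$$

Give the links independent weights with $\mathbb P(w_e=j)=\rho_e(1-\rho_e)^{j-1}$ for $j\ge1$. Let $X_v$ be the least weight of a path from $0$ to $v$. The vectors $(Y^s_v)_v$ and $(X_v)_v$ have the same law: take $w_{(u,v)}$ to be the number of slots, counted from when $u$ is reached, up to and including the first success on $(u,v)$.

Consequently, the stationary AoI under flooding has the law of $X_v$. The stationary VAoI has the law $\mathrm{Bin}(X_v,p_g)$, and

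$$\bar\Delta_v^{\rm F}=p_g\,\mathbb EX_v.\tag{2}$$

The *fastest route* $\gamma_d$ is the least-weight path from $0$ to $d$. We break ties by adding $2^{-j}$ to the weight of the $j$-th link, $j\ge1$.

Logarithms are natural. The symbols $C$ and $c$ denote positive constants that depend only on $\rho$ and may change from line to line.

## IV. Analysis of VAoI under Flooding

### A. Hazard rate and fresh arrivals

For a nonempty set $S$ of nodes, define

$$X_S=\min_{u\in S}X_u,\qquad \bar F_S(x)=\mathbb P(X_S>x),\qquad h_S(x)=\mathbb P(X_S=x\mid X_S\ge x).$$

We set $h_S(x)=1$ if the conditioning event is null, and write $h_u$ for $h_{\{u\}}$.

Node $u$ has a *fresh arrival of age $x$* at time $t$ if $s=t-x$ is the latest time with $(0,s)\to(u,t)$, and $(0,s)\not\to(u,t-1)$. Let $r_u(x)$ be the probability of this event.

**Proposition 1.** *For every node $u$, the function $h_u$ is nondecreasing, and*

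$$r_u(x)\le\bar F_u(x-1)\,\big(h_u(x)-h_u(x-1)\big).\tag{3}$$

*Moreover, $h_S(x)\ge h_u(x)$ whenever $u\in S$.*

*Proof.* See Appendix A. ∎

Summing (3) shows that fresh arrivals of age at most $x$ occur at rate at most $h_u(x)$. A node can therefore afford many repetitions of a packet whose age has a small hazard rate.

### B. Waiting times on the fastest route

For $\lambda\ge1$, define

$$m_u(\lambda)=\min\{x:h_u(x)\ge1/\lambda\},$$

with $\min\emptyset=\infty$. Beyond $m_u(\lambda)$, the tail of $X_u$ decays at rate at least $1/\lambda$. The next lemma controls all nodes of the fastest route at once.

**Lemma 1.** *For every node $d$, every $\lambda\ge1$, and every integer $y\ge0$,*

$$\mathbb P\Big(\max_{u\in\gamma_d}\big(X_u-m_u(\lambda)\big)\ge y\Big)\le\lambda e^{-y/\lambda}.$$

*Proof.* See Appendix B. ∎

Once the fastest route and the weights off it are given, the weights on the route are geometric variables subject to upper bounds on interval sums. The following lemma concerns such laws.

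**Lemma 2.** *Let $0<q_i\le1-\rho$. Let $z$ have law proportional to $\prod_iq_i^{z_i}$ on a nonempty set*

$$\mathcal K=\{z\in\mathbb Z_{\ge0}^N:\ z_{a+1}+\dots+z_b\le c_{ab}\ \text{ for }0\le a<b\le N\},$$

*where $c_{ab}=\infty$ is allowed. For $i$ in an index set $I_0$, let $f_i=z_1+\dots+z_{i-1}-t_i$, where the $t_i$ are real numbers such that $f_i\le0$ on $\mathcal K$. There is a constant $k_0=k_0(\rho)$ such that, for all integers $k\ge k_0$,*

$$\sum_{i\in I_0}\mathbb E\big[e^{k_0f_i/k}\,\mathbf 1\{z_i\ge k\}\big]\le Ce^{-\rho k/2}.$$

*Proof.* See Appendices C and D. ∎

The bound does not depend on $N$. The idea is that deleting some weight at one place never makes $z$ less likely, and it leaves a downward step in the sequence $(f_i)$. If many positions contributed to the sum, this step would be visible at many scales, and its location could largely be recovered. Deletions at different places would then produce more probability mass than is available.

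**Theorem 1.** *There are constants $C,c>0$, depending only on $\rho$, such that for every network, every node $d$, every $\lambda\ge1$, and every integer $k\ge C\sqrt\lambda$,*

$$\mathbb P\big(\exists\,e=(u,v)\in\gamma_d:\ X_u\ge m_u(\lambda)-\lambda,\ \ w_e>k\big)\le C\lambda e^{-ck^2/\lambda}+Ce^{-ck}.\tag{4}$$

*Proof.* See Appendix E. ∎

Roughly, Proposition 1 allows a node to repeat a packet order $\alpha\lambda$ times at scale $\lambda$, while Theorem 1 requires only order $\sqrt{\lambda\log\lambda}$ repetitions. The policy below exploits this gap.

## V. Analysis of VAoI under Rate Constraints

### A. The hazard policy

Set

$$\kappa(\lambda)=C_1\sqrt{\lambda\log\lambda},\qquad T=\big\lceil C_2\,\alpha^{-2}\log(2/\alpha)\big\rceil,\qquad D=\lceil2/\alpha\rceil .$$

We choose first $C_1$ and then $C_2$ sufficiently large, depending only on $\rho$. In particular, $0\le\kappa'\le1$ on $[T,\infty)$. Node $u$ stores the table

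$$k_u(x)=\big\lceil\kappa(\max\{T,\sigma_u(x)\})\big\rceil,\qquad \sigma_u(x)=\min_{j\in\mathbb Z_{\ge0}}\Big\{j+\frac1{h_u(x+j)}\Big\}.$$

We have $\sigma_u(x)\le1/h_u(x)$. Proposition 1 and the definition give $0\le\sigma_u(x)-\sigma_u(x+1)\le1$, and hence

$$0\le k_u(x)-k_u(x+1)\le1.\tag{5}$$

An *epoch* begins at each multiple of $T$. For each epoch, node $u$ keeps a label $b_u$, initially $\infty$. The source's label drops to $0$ when the epoch begins. The rules are as follows.

- **Requests.** When $b_u$ drops to the value $b$, at a time $t$ slots after the start of its epoch, that epoch requests the next $k_u(b)+t-b$ slots, starting immediately.
- **Transmissions.** Node $u$ transmits its stored version in every slot requested by at least one epoch, and in every slot whose number is a multiple of $D$.
- **Headers.** For each epoch with $b_u<\infty$, every transmission carries a counter. This is the smallest integer $\tau\ge b_u$ that $u$ has not yet sent for that epoch.
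- **Receptions.** On receiving the counter $\tau$, node $v$ sets $b_v\leftarrow\min\{b_v,\tau+1\}$ for that epoch.

The counters do not advance during idle slots. Each epoch therefore emulates flooding, and $t-b$ measures how far the emulation lags behind real time.

### B. Delay and update rate

**Proposition 2.** *Fix an epoch and measure time from its start. The final labels have the joint law of $(X_u)_u$, and we denote them by $X_u$. Node $u$ attains its final label at a time $X_u+\delta_u$, where $\delta_u\ge0$ and $\mathbb E\delta_u\le1/2$.*

*Proof.* See Appendix F. ∎

**Proposition 3.** *The hazard policy satisfies the rate constraint (1) at every node.*

*Proof.* See Appendix G. ∎

### C. Average VAoI

**Theorem 2.** *Consider any network in the model of Section III, with link success probabilities at least $\rho$ and uncharged headers, and let $\alpha\in(0,1]$. The hazard policy uses no acknowledgments, satisfies (1), and achieves*

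$$\bar\Delta^{\rm F}_v\ \le\ \bar\Delta_v\ \le\ \bar\Delta^{\rm F}_v+\frac{p_gT}{2}\ \le\ \bar\Delta^{\rm F}_v+C\,p_g\,\frac{\log(2/\alpha)}{\alpha^2}\tag{6}$$

*simultaneously at all nodes $v$. The constant $C$ depends only on $\rho$.*

*Proof.* Feasibility is Proposition 3, and the first inequality holds for every policy.

Consider a version that first appears at the source at time $j$, and let $s=T\lceil j/T\rceil$. Any packet with a counter for the epoch beginning at $s$ carries this version or a newer one. The version therefore contributes to $\Delta_v$ for at most $s-j+X_v+\delta_v$ slots.

The transmission schedule is independent of the version process, and $s-j$ averages $(T-1)/2$ over a period. Thus

$$\bar\Delta_v\le p_g\Big(\frac{T-1}2+\mathbb EX_v+\frac12\Big),$$

and (2) completes the proof. ∎

*Remark (distributions):* Since $\Delta_v(t)\ge\Delta_v^{\rm F}(t)$ pathwise, the long-run average of $\mathbb E|\Delta_v(t)-\Delta_v^{\rm F}(t)|$ is at most $p_gT/2$. The time-averaged VAoI distribution is therefore asymptotically within this Wasserstein distance of $\mathrm{Bin}(X_v,p_g)$. Taking $p_g=1$ gives the corresponding results for AoI.

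*Remark (finite headers):* As stated, the policy keeps a counter for every past epoch. For a given network, epochs can be discarded after a sufficiently large number $M$ of slots, at an arbitrarily small cost in (6).

To see this, continue any one epoch fictitiously beyond time $M$. The proofs of Propositions 2 and 3 still apply, because they allow arbitrary causal requests from other epochs. The event $X_v+\delta_v>M$ has probability at most $(\mathbb EX_v+1)/M$. On this event, the periodic transmissions still deliver the version, within a time whose second moment is bounded independently of $M$. By the Cauchy–Schwarz inequality, the extra mean delay tends to zero. The resulting header length depends on the network.

Some additive loss is necessary. The following bound is in line with the single-hop optimum of [1].

**Proposition 4.** *Under any causal policy satisfying (1), even with acknowledgments, every out-neighbor $v\ne0$ of the source has*

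$$\bar\Delta_v-\bar\Delta_v^{\rm F}\ge\frac{p_g}{2\alpha}-\frac12-\frac{p_g}{\rho}.$$

*Proof.* Let $Q(t)\le\Delta_v(t)$ count the versions present at time $t$ that are newer than the initial version and than everything the source sends in slots up to $t$. The $M_n$ source transmissions in the first $n$ slots split the versions generated in those slots into at most $M_n+1$ batches, of sizes $B_j$.

A version generated in slot $t$ has $Q(t)$ predecessors in its batch, and its generation is independent of $Q(t)$. By the Cauchy–Schwarz inequality,

$$p_g\sum_{t<n}\mathbb EQ(t)=\mathbb E\sum_j\binom{B_j}2\ge\frac12\Big(\frac{(p_gn)^2}{\mathbb EM_n+1}-p_gn\Big).$$

Hence $\bar\Delta_v\ge p_g/(2\alpha)-1/2$, whereas $\bar\Delta_v^{\rm F}\le p_g/\rho$. ∎

## VI. Conclusion

In interference-free erasure networks with success probabilities bounded below, a rate constraint at every node costs only a bounded number of versions, even without feedback and whatever the topology. The policy achieving this is built from the complete age distribution through its hazard rate.

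Two questions remain open. We have not determined the optimal worst-case dependence on $\alpha$, which lies between $\alpha^{-1}$ and $\alpha^{-2}\log(2/\alpha)$. We also do not know whether the same guarantee is possible with a header length independent of the network.

## Appendix A: Proof of Proposition 1

Consider a finite directed graph with independently open arcs. Let $A,A',B,B'$ be vertex sets with $\mathbb P(A\not\to B)>0$. We first show that, conditionally on $A\not\to B$, the events $A'\not\to B$ and $A\not\to B'$ are negatively correlated.

Let $\mathcal C$ be the set reachable from $A$, and let $\mathcal D$ be the set from which $B$ is reachable. Under the conditioning and given $\mathcal D$, the set $\mathcal C$ is distributed as the set reachable from $A$ in a fresh configuration with $\mathcal D$ deleted. The symmetric statement holds for $\mathcal D$ given $\mathcal C$.

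Start from a fixed feasible pair and resample $\mathcal C$ and $\mathcal D$ alternately in this way. This finite Markov chain converges to the conditional law, because closing all non-deterministic arcs leads from every state to the same state.

At every stage, $\mathcal C$ is increasing in the configurations used to resample $\mathcal C$ and decreasing in those used to resample $\mathcal D$. The opposite holds for $\mathcal D$. By Harris' inequality for independent variables, a decreasing function of $\mathcal C$ and a decreasing function of $\mathcal D$ are negatively correlated. Passing to the limit proves the claim.

If each of the two events implies $A\not\to B$, we obtain

$$\mathbb P(A'\not\to B,\ A\not\to B')\le\frac{\mathbb P(A'\not\to B)\,\mathbb P(A\not\to B')}{\mathbb P(A\not\to B)}.\tag{7}$$

Apply (7) to a finite time window of the space-time graph, with $A=\{(0,1)\}$ and $A'=\{(0,0)\}$. We may assume $\bar F_u(x-1)>0$, since otherwise $h_u(x)=h_S(x)=1$ and $r_u(x)=0$.

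Taking $B=\{(u,x-1)\}$ and $B'=\{(u,x)\}$ gives

$$r_u(x)=\mathbb P(A'\not\to B,\ A\not\to B')-\bar F_u(x)\le\frac{\bar F_u(x-1)^2}{\bar F_u(x-2)}-\bar F_u(x).$$

This is (3). Since $r_u(x)\ge0$, it also shows that $h_u$ is nondecreasing.

Now take $B=\{(u,x)\}$ and $B'=S\times\{x\}$. The left side of (7) is at least $\mathbb P(A'\not\to B')=\bar F_S(x)$. Thus

$$\bar F_S(x)\le\frac{\bar F_u(x)\,\bar F_S(x-1)}{\bar F_u(x-1)},$$

which gives $h_S(x)\ge h_u(x)$. ∎

## Appendix B: Proof of Lemma 1

Write $m_u=m_u(\lambda)$, and let $Z_u$ be the least weight of a path from $u$ to $d$. Set

$$U=\min_u(m_u+Z_u),\qquad L=X_d-U.$$

Since $m_0=0$, we have $0\le L\le X_d$. For $u\in\gamma_d$, we have $X_u=X_d-Z_u$, so $X_u-m_u\le L$. It suffices to bound the tail of $L$.

Reveal the sets $S_t=\{u:Z_u\le t\}$ for $t=0,1,\dots$. Given $S_0,\dots,S_t$, a link $(u,v)$ entering $S_t$ from outside is known only to satisfy $w_{(u,v)}>t-Z_v$. Links outside $S_t$ are unexamined. By memorylessness, on the event $X_d\ge t$, the conditional law of $X_d-t$ is the unconditional law of $X_S$ for $S=S_t$.

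For an integer $j$, consider the stopping time

$$\tau=\min\{Z_u:m_u+Z_u\le j\}.$$

It is finite exactly when $U\le j$. In that case, $\tau\le j$ and $S_\tau$ contains a node $u$ with $m_u\le j-\tau$. Proposition 1 gives $h_{S_\tau}(j+y-\tau)\ge1/\lambda$. Therefore

$$\mathbb P(U\le j,\ X_d=j+y)\ge\lambda^{-1}\,\mathbb P(U\le j,\ X_d\ge j+y).$$

Let $g(y)=\sum_{i\ge y}\mathbb P(L\ge i)$, which is finite. Summing over $j$ yields

$$g(y)-g(y+1)=\mathbb P(L\ge y)\ge g(y)/\lambda.$$

Hence $g(0)\le\lambda$ and $\mathbb P(L\ge y)\le g(y)\le\lambda e^{-y/\lambda}$. ∎

## Appendix C: Local Averages and Steps

For $G\in L^2(\mathbb R)$ and $y\ne0$, let

$$M_yG(x)=\frac1y\int_x^{x+y}G.$$

Negative $y$ gives an average to the left of $x$. Put $R_j=32^j$. For a fixed $H>0$, call $x$ a *step of $G$ at scale $j$* if

$$|M_{-y}G(x)-M_{y'}G(x)-H|<H/5\qquad\text{for all }y,y'\in[R_j/32,\,2R_j].$$

**Lemma 3.** *(a) For $\Lambda\ge1$, define*

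$$\Omega_j(x)=\sup\big\{|M_{-y}G(x)-M_{\Lambda y'}G(x)|:\ y,y'\in[R_j/64,\,4R_j]\big\}.$$

*Then $\sum_j\|\Omega_j\|_2^2\le C(1+\log\Lambda)\|G\|_2^2$, with an absolute constant $C$.*

*(b) Fix $J$ consecutive scales, the largest of length $R$. The points of an interval $[0,Z]$ that are steps at $J/2$ or more of these scales have measure at most $2^{-J}(Z+R)$.*

*Proof.* (a) Let $\Gamma_R=\sup_{R/64\le|y|\le4R}|M_yG-M_RG|$. Then

$$\Omega_j\le\Gamma_{R_j}+\Gamma_{\Lambda R_j}+|M_{R_j}G-M_{\Lambda R_j}G|.$$

The operator $M_y$ has Fourier multiplier $\psi(y\xi)$, where $\psi(\xi)=(e^{\mathrm i\xi}-1)/(\mathrm i\xi)$. Take a smooth function $\chi$, compactly supported in $\mathbb R\setminus\{0\}$, that equals $1$ on $1/64\le|y|\le4$.

The function $y\mapsto\chi(y)(\psi(y\xi)-\psi(\xi))$ has $L^2$ norm $O(\min\{|\xi|,|\xi|^{-1}\})$. Its derivative has $L^2$ norm $O(\min\{|\xi|,1\})$. By interpolation, its Sobolev norm of order $3/4$ is $O(\min\{|\xi|,|\xi|^{-1/4}\})$. Sobolev embedding in $y$, followed by Plancherel's theorem in $x$, gives

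$$\|\Gamma_R\|_2^2\le C\int|\hat G(\xi)|^2\min\{|R\xi|^2,|R\xi|^{-1/2}\}\,d\xi.$$

The sum of these bounds over $R=R_j$, or over $R=\Lambda R_j$, is at most $C\|G\|_2^2$. Finally,

$$|\psi(R\xi)-\psi(\Lambda R\xi)|\le C\min\{1,\ \Lambda|R\xi|,\ |R\xi|^{-1}\}.$$

The squares of these multipliers sum over $R=R_j$ to at most $C(1+\log\Lambda)$, which proves (a).

(b) Suppose that $x$ and $x+y$ are both steps at scale $j$, with $y\in[R_j/32,R_j]$. Let $g_1,g_2,g_3$ be the averages of $G$ over the three consecutive intervals of length $y$ starting at $x-y$. Both $g_1-g_2$ and $g_2-g_3$ exceed $4H/5$. Hence $g_1-(g_2+g_3)/2>6H/5$, which contradicts the step condition at $x$ for the lengths $y$ and $2y$.

Thus, within a 32-adic interval of length $R_j$, the steps at scale $j$ meet at most two of its 32 children. The points of $[0,Z]$ that are steps at every scale in a prescribed set of at least $J/2$ scales therefore have measure at most $16^{-J/2}(Z+R)$. There are at most $2^J$ such sets. ∎

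## Appendix D: Proof of Lemma 2

By adding upper bounds on the $z_i$ and letting them tend to infinity, we may assume that $\mathcal K$ is finite.

*Step 1: Tilted laws.* Let $\mathbb P_{i,\beta}$ be the law of $z$ reweighted by $e^{\beta f_i}$, and let $p_i(\beta)=\mathbb P_{i,\beta}(z_i\ge1)$. We claim that

$$\mathbb P_{i,\beta}(z_i\ge k)\le p_i(\beta)^k,\qquad p_i'(\beta)\le0,\qquad p_i(\beta)\le e^{-\rho}.\tag{8}$$

Represent $z$ by integer heights $S_0,\dots,S_N$ with $S_j-S_{j-1}=z_j$ and $S_{i-1}\in\{0,1\}$. All constraints defining $\mathcal K$ are bounds on differences of heights. The admissible height vectors therefore form a finite distributive lattice under coordinatewise maximum and minimum.

The tilted weight $\omega$ is the exponential of an affine function of $S$, so

$$\omega(S)\omega(S')=\omega(S\vee S')\omega(S\wedge S').$$

For such weights, the four functions theorem [16] states that $\omega(\mathcal A)\omega(\mathcal B)\le\omega(\mathcal A\vee\mathcal B)\omega(\mathcal A\wedge\mathcal B)$ for all subsets $\mathcal A,\mathcal B$. The FKG inequality [17] states that increasing functions are positively correlated.

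Take $\mathcal A=\{S_{i-1}=0,\ z_i\ge k+1\}$ and $\mathcal B=\{S_{i-1}=1\}$. Their joins have $S_{i-1}=1$ and $z_i\ge k$. Their meets have $S_{i-1}=0$ and $z_i\ge1$. Thus

$$\mathbb P_{i,\beta}(z_i\ge k+1)\le\mathbb P_{i,\beta}(z_i\ge k)\,p_i(\beta),$$

which proves the first claim.

On the sublattice $S_{i-1}=0$, the function $f_i=-S_0-t_i$ is decreasing and $\mathbf 1\{z_i\ge1\}$ is increasing. Their covariance, which equals $p_i'(\beta)$, is therefore nonpositive.

Finally, lowering a positive $z_i$ by one is injective, preserves $\mathcal K$ and $f_i$, and divides the weight by $q_i$. Hence $p_i(\beta)\le q_i\le e^{-\rho}$.

*Step 2: Reduction.* Fix $\beta_0\in(0,1]$. For $\theta\in\{\rho,2\rho,4\rho,\dots\}$, consider the class

$$I=\{i\in I_0:\ e^{-2\theta}<p_i(\beta_0)\le e^{-\theta}\}.$$

These classes cover all indices that contribute to the sum in the lemma. For a nonempty class, put

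$$\varphi(\beta)=\log\sum_{i\in I}\mathbb E\big[e^{\beta f_i}\mathbf 1\{z_i\ge1\}\big].$$

This function is convex and nonincreasing. We will prove that, for some $C_*=C_*(\rho)\ge1$,

$$\beta_0\,\varphi(\beta_0)\le C_*\theta.\tag{9}$$

Given (9), take $k_0=4C_*$ and $\beta_0=k_0/k$. By (8), the class contributes at most $e^{\varphi(\beta_0)-\theta(k-1)}\le e^{-\theta k/2}$. Summing over $\theta$ proves the lemma.

*Step 3: Choice of the tilt.* Suppose that (9) fails. Let $\beta_*$ maximize $\beta\varphi(\beta)$ on $[0,\beta_0]$, and put $n=\varphi(\beta_*)$. Then

$$n\beta_*>C_*\theta.\tag{10}$$

Maximality gives $\varphi(\beta_*/4)\le4n$, and convexity then gives $-\varphi'(\beta_*/2)\le12n/\beta_*$. Since $\varphi'(\beta_*)\le0$, some $\beta\in[\beta_*/2,\beta_*]$ satisfies $\varphi''(\beta)\le24n/\beta_*^2$. Fix this $\beta$.

Let $K$ be a large absolute constant, and set

$$H=\lceil K/\beta_*\rceil,\qquad \Lambda=e^{\beta H}\le e^{K+1},\qquad \bar Z=e^{\varphi(\beta)}\ge e^n.$$

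We choose $C_*$ after $K$. By (10), we may then assume that $H\le n$ and that $n$ is as large as needed in terms of $K$.

*Step 4: Good points.* For $z\in\mathcal K$ and $i\in I$, define

$$\mu_i=e^{\beta f_i}\le1,\qquad \nu_i=\mu_i\mathbf 1\{z_i\ge1\},\qquad x_i=\sum_{j\in I,\ j<i}\nu_j,\qquad Z=\sum_{i\in I}\nu_i.$$

The *cells* $[x_i,x_i+\nu_i)$ partition $[0,Z)$. Let $G$ equal $f_i-\varphi'(\beta)$ on cell $i$ and zero outside $[0,Z)$. Then

$$\mathbb EZ=\bar Z,\qquad \mathbb E\|G\|_2^2=\varphi''(\beta)\bar Z\le\frac{24nH^2}{K^2}\bar Z,\qquad \mathbb E\sum_{i\in I}\mu_i\le e^{2\theta}\bar Z.\tag{11}$$

The last inequality uses $p_i(\beta)\ge p_i(\beta_0)$.

We use the scales with $e^{n/4}\le R_j\le e^{n/2}$. Their number $J$ is at least $n/15$. Call a pair $(z,x)$ with $x\in[0,Z)$ *good* if the following hold:

1. $x\le Z-e^{3n/4}$.
2. $M_y|G|(x)\le nH$ for all $y\ne0$.
3. $\Omega_j(x)\le H/10$ for at least $J/2$ of the scales.
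4. The sum of $\mu_i$ over $i\in I$ with $x-1\le x_i\le x+H^2$ is at most $20H^2e^{2\theta}$.

Under the measure $\mathbb P(dz)\,dx$, the set of all pairs has mass $\bar Z$. We bound the mass on which each condition fails.

- For condition 1, it is at most $e^{3n/4}$.
- For condition 2, it is at most $C\bar Z/n$, by (11) and the Hardy–Littlewood maximal inequality in $L^2$.
- Failure of condition 3 implies $\sum_j\Omega_j(x)^2\ge JH^2/200$. By Lemma 3(a) and (11), this has mass at most $C(K+2)\bar Z/K^2$, with $C$ absolute.
- For condition 4, the sum in question has integral at most $(H^2+1)e^{2\theta}\bar Z$. Markov's inequality gives mass at most $\bar Z/10$.

For large $K$ and $n$, the good pairs therefore have mass at least $\bar Z/2$.

*Step 5: A deletion creates a step.* Fix a good pair and draw $H$ independent uniform points from $[x,x+H^2]$. Cells have length at most one, so with probability at least $1/2$ these points lie in distinct cells $i_1,\dots,i_H$. In that case, lower each of $z_{i_1},\dots,z_{i_H}$ by one. We mark all quantities for the resulting vector with a tilde. Then

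$$\tilde z\in\mathcal K,\qquad \mathbb P(\tilde z)\ge\mathbb P(z),\qquad \mu_i/\Lambda\le\tilde\mu_i\le\mu_i.\tag{12}$$

We claim that $x$ is a step of $\tilde G$ at each of our scales for which $\Omega_j(x)\le H/10$.

Let $[a,b)$ be the union of the cells meeting $[x,x+H^2]$. Then $x-1\le a\le x$ and $x+H^2\le b\le x+H^2+1$. The deletion has three effects.

- To the left of $a$, nothing changes.
- The cells in $[a,b)$ shrink or vanish, and now fill an interval $[a,\tilde b)$ with $\tilde b\le b$. Their values fall by at most $H$.
- All later cells shrink by the factor $\Lambda$, and their values fall by exactly $H$. Thus $\tilde G(\tilde b+y)=G(b+\Lambda y)-H$ whenever $y\ge0$ and $b+\Lambda y<Z$.

By condition 2, the integrals of $|G|$ over $[a,b]$ and of $|\tilde G|$ over $[a,\tilde b+1]$ are $O(nH^3)$. Both intervals contain $x$.

For $y,y'\in[R_j/32,2R_j]$, define $y''$ by

$$x+\Lambda y''=b+\Lambda(x+y'-\tilde b).$$

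Then $y''=y'+O(H^2)$, so $y''\in[R_j/64,4R_j]$. Also $x+\Lambda y''<Z$ by condition 1. Integrating the description above, and using $|M_{\Lambda y''}G(x)|\le nH$, we obtain

$$y\,M_{-y}\tilde G(x)=y\,M_{-y}G(x)+O(nH^3),$$

$$y'M_{y'}\tilde G(x)=y'\big(M_{\Lambda y''}G(x)-H\big)+O(nH^3).$$

Since $H\le n$ and $y,y'\ge e^{n/4}/32$, it follows that

$$|M_{-y}\tilde G(x)-M_{y'}\tilde G(x)-H|\le\Omega_j(x)+O(Hn^3e^{-n/4})<H/5.$$

This proves the claim.

*Step 6: Counting.* A given tuple $(i_1,\dots,i_H)$ is drawn with probability at most $\prod_l(\mu_{i_l}/H^2)$. Hence

$$\frac{\bar Z}4\le\sum_z\mathbb P(z)\int_{\{x:\,(z,x)\text{ good}\}}\ \sum_{(i_1,\dots,i_H)}\ \prod_{l=1}^H\frac{\mu_{i_l}}{H^2}\,dx,\tag{13}$$

where the inner sum runs over tuples of distinct cells meeting $[x,x+H^2]$. The tuple and $\tilde z$ determine $z$, so we can reorganize (13) according to $(\tilde z,x)$.

For a given $\tilde z$, each contributing $x$ lies in $[0,\tilde Z+1]$ and is a step of $\tilde G$ at $J/2$ or more scales. By Lemma 3(b), these points have measure at most $2^{-J}(\tilde Z+1+e^{n/2})$.

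Now fix $x$ as well. The first index $i^*\in I$ with $x_i\ge x-1$ is the same for $z$ and $\tilde z$, because no earlier coordinate was changed. Consider the longest run of consecutive elements of $I$ that starts at $i^*$ and has total $\tilde\mu$-mass at most $20H^2e^{2\theta}$. This run depends only on $(\tilde z,x)$. By condition 4 and (12), it contains all of $i_1,\dots,i_H$.

Using (12) in (13), we conclude that

$$\frac{\bar Z}4\le2^{-J}\big(\bar Z+1+e^{n/2}\big)\big(20\Lambda e^{2\theta}\big)^H\le2^{1-J}\,\bar Z\,\big(20\Lambda e^{2\theta}\big)^H.$$

Recall that $J\ge n/15$, $H\le(K+1)/\beta_*$, $\Lambda\le e^{K+1}$, and $\theta\ge\rho$. Taking logarithms gives $n\beta_*\le C'\theta$, where $C'$ depends only on $K$ and $\rho$. For $C_*>C'$, this contradicts (10). Thus (9) holds. ∎

## Appendix E: Proof of Theorem 1

Fix a path $v_0=0,v_1,\dots,v_N=d$ and the weights of all links off this path. Put $z_i=w_{(v_{i-1},v_i)}-1$.

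With the tie-breaking perturbation included, this path equals $\gamma_d$ if and only if the following holds: for all $a<b$, its segment from $v_a$ to $v_b$ is shorter than every path from $v_a$ to $v_b$ that uses none of its links. Necessity follows by replacing the segment. For sufficiency, split any competing path into links of the fixed path and detours between its nodes. Each piece is at least as long as the signed progress it makes along the fixed path, and each detour is strictly longer.

The condition therefore has the form $z_{a+1}+\dots+z_b\le c_{ab}$. We take $q_i=1-\rho_{(v_{i-1},v_i)}$, except that a link with success probability one is represented by $q_i=1-\rho$ and the constraint $z_i\le0$.

Let $y=\lfloor\rho k^2/(8k_0)\rfloor$. For $k\ge C\sqrt\lambda$, we have $k\ge k_0$ and $\lambda\le\rho k^2/(8k_0)$. For the indices with $m_{v_{i-1}}(\lambda)<\infty$, define

$$f_i=X_{v_{i-1}}-m_{v_{i-1}}(\lambda)-y,\qquad\text{where }X_{v_{i-1}}=i-1+z_1+\dots+z_{i-1}.$$

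By Lemma 1, all $f_i$ on $\gamma_d$ are nonpositive outside an event of probability at most $\lambda e^{-y/\lambda}$.

Condition on $\gamma_d$, on the weights off it, and on the event that all $f_i\le0$. The last event only adds bounds on interval sums, so Lemma 2 applies. A link as in (4) has $z_i\ge k$ and $f_i\ge-(y+\lambda)$. By Markov's inequality, the conditional probability that such a link exists is at most

$$C\exp\Big(\frac{k_0(y+\lambda)}k-\frac{\rho k}2\Big)\le Ce^{-\rho k/4}.$$

Adding the two bounds proves (4). ∎

## Appendix F: Proof of Proposition 2

*Emulated channels.* For $e=(u,v)$, let $\xi_e(\tau)$ be the channel variable of $e$ in the slot in which $u$ sends counter $\tau$ for the fixed epoch. If that counter is never sent, use an independent $\mathrm{Bernoulli}(\rho_e)$ variable.

Each counter is sent at most once, and the decision to send it precedes the channel outcome. We could therefore sample an independent table $\xi$ in advance and read each entry when its counter is sent, without changing the law of the process. Hence the $\xi_e(\tau)$ are independent $\mathrm{Bernoulli}(\rho_e)$ variables.

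Let $X_u$ be the flooding times for the table $\xi$, and put

$$w_{(u,v)}=\min\{j\ge1:\ \xi_{(u,v)}(X_u+j-1)=1\}.$$

As in Section III, these are independent geometric weights with distances $X_u$.

Induction on time shows that $b_u\ge X_u$ always holds. It also shows that a counter sent in slot $t$ is at most $t$, so a finite label never exceeds the current time. Define $\delta_u\in[0,\infty]$ so that $b_u$ first equals $X_u$ at time $X_u+\delta_u$.

*Lag along the fastest route.* Fix $d$ and let

$$W=\max_{e=(u,v)\in\gamma_d}\big(w_e-k_u(X_u)\big)^+,$$

with $W=0$ if $d=0$. We claim that $\delta_d\le DW$.

We have $\delta_0=0$. Let $e=(u,v)\in\gamma_d$, and suppose that $\delta_u<\infty$. From time $X_u+\delta_u$, at most $w_e$ further transmissions suffice for $u$ to have sent all the counters $X_u,\dots,X_u+w_e-1$. The last of these counters is received by $v$ and gives it the label $X_u+w_e=X_v$.

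The first $k_u(X_u)+\delta_u$ transmissions from that time occupy consecutive slots, and later ones are at most $D$ slots apart. Therefore

$$\delta_v\le\delta_u+(D-1)(W-\delta_u)^+\le\max\{\delta_u,\,DW\}.$$

The claim follows by induction along $\gamma_d$. In particular, the final labels equal the $X_u$.

*Expected lag.* Suppose that $W>0$, and let $e=(u,v)$ attain it. Choose $\lambda\in\{2T,4T,\dots\}$ with

$$\lambda/2\le\max\{T,\sigma_u(X_u)\}<\lambda.$$

By the definition of $\sigma_u$, some $j<\lambda$ has $h_u(X_u+j)>1/\lambda$. Hence $X_u\ge m_u(\lambda)-\lambda$. The event in (4) thus occurs for the $W$ integers $k=k_u(X_u),\dots,w_e-1$, all of which are at least $\kappa(\lambda/2)$. For $C_1$ large enough, Theorem 1 gives

$$\mathbb EW\le\sum_{\lambda}\ \sum_{k\ge\kappa(\lambda/2)}\big(C\lambda e^{-ck^2/\lambda}+Ce^{-ck}\big)\le\sum_\lambda\frac C\lambda\le\frac CT.$$

Consequently, $\mathbb E\delta_d\le CD/T\le1/2$ for $C_2$ large enough. ∎

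## Appendix G: Proof of Proposition 3

Fix a node $u$. We compare its requests with bursts triggered by flooding on the actual channel variables.

Consider the epoch beginning at $s$, and measure time from $s$. Write $X$ and $\delta$ for the variables of Proposition 2 at $u$, and put $Y=Y_u^s$. Counters travel along paths of the space-time graph, so every label drop occurs at a time $t\in[Y,X+\delta]$ and leads to a value $b\ge X$. By (5), all slots requested by this epoch lie in

$$\big[Y,\ X+k_u(X)+2\delta\big)\subseteq\big[Y,\ Y+k_u(Y)+(X-Y)^++2\delta\big).$$

Since $\mathbb EX=\mathbb EY$ and $Y\le X+\delta$, we have

$$\mathbb E(X-Y)^+=\mathbb E(Y-X)^+\le\mathbb E\delta.$$

Thus each epoch requests, on average, at most $3\mathbb E\delta\le3/2$ slots outside its *nominal burst* $[Y,Y+k_u(Y))$.

It remains to bound the fraction of slots covered by nominal bursts. If $h_u(Y)\ge1/T$, the burst has length $\lceil\kappa(T)\rceil$. Such bursts cover a fraction at most $2\kappa(T)/T$.

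Suppose instead that $h_u(Y)<1/T$. At the start of the burst, $u$ has a fresh arrival under flooding, of some age $x\le Y$. By Proposition 1, almost surely $0<h_u(x)<1/T$. All nominal bursts that start at this moment, from any epoch, are contained in a single interval of length

$$k_u(x)\le2\kappa\big(1/h_u(x)\big).$$

By (3), the expected fraction of slots that these bursts cover is at most

$$2\sum_{x:\ 0<h_u(x)<1/T}\big(h_u(x)-h_u(x-1)\big)\,\kappa\Big(\frac1{h_u(x)}\Big)\le2\int_0^{1/T}\kappa(1/\eta)\,d\eta\le\frac{8\kappa(T)}T,$$

where the last step uses $T\ge e^2$.

Including the periodic transmissions, the update rate of $u$ is at most

$$\frac1D+\frac3{2T}+10C_1\sqrt{\frac{\log T}T}.$$

The first term is at most $\alpha/2$. For $C_2$ large enough, the other two sum to at most $\alpha/2$, uniformly in $\alpha\in(0,1]$. ∎
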